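# A Short Proof of the Inapproximability of Minimizing the Difference Between Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We simplify the proof of Iyer and Bilmes [5] that the minimum of a difference between submodular functions cannot be approximated multiplicatively. Their result has two forms, an NP-hardness theorem and a lower bound on value queries. We obtain both from the marginal gains of one quadratic. The NP-hardness proof needs no decomposition of the objective. The query bound needs no random partition or concentration inequality, since it changes the objective at a single set. This also raises the bound from $e^{\epsilon^2n/8}$ queries to the optimal $2^n$, for every approximation factor.

## 1 Introduction

Many discrete problems in machine learning, such as feature selection with shared costs, trade one submodular function against another. Let $V=\{1,\dots,n\}$ with $n\ge1$. For $f:2^V\to\mathbb R$ and $j\notin X$, write $f(j|X)\triangleq f(X\cup j)-f(X)$ for the gain of $j$. The function $f$ is *submodular* if $f(j|X)\ge f(j|Y)$ whenever $X\subsetneq Y\subseteq V\setminus j$. It is *monotone* if all its gains are non-negative.

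An *instance* is a pair of submodular functions $f,g$ whose difference $v\triangleq f-g$ is positive. The goal is to approximate

$$\mathrm{OPT}\triangleq\min_{X\subseteq V}\,[f(X)-g(X)].\qquad(1)$$

Iyer and Bilmes [5] gave descent heuristics for minimizing such differences and justified them by an inapproximability result. We take that result as their main theorem, and prove both of its forms:

- **Computational hardness** ([5], Theorem 5.1): Unless $P=NP$, no polynomial time algorithm achieves factor $\alpha(n)$, for any positive polynomial time computable $\alpha$.
- **Information theoretic hardness** ([5], Theorem 5.2): For $0<\epsilon<1$, a deterministic or randomized algorithm that always achieves factor $1/\epsilon$ needs at least $e^{\epsilon^2n/8}$ queries.

The original proofs appear in the extended version [6]. Each defines a two-valued objective and then splits it into $f-g$ by two lemmas, which compare its violation of submodularity with the smallest drop in the gains of $\sqrt{|X|}$. The first objective encodes subset sum. The second, following Feige, Mirrokni and Vondrák [2], hides a random bisection of $V$ and is analyzed by a Chernoff bound and a union bound. El Halabi and Jegelka [1] later used the same scheme for a related lower bound.

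Our ingredients have the following precedents.

- **The reduction:** We keep the choice of subset sum from [6]. Squaring a subset sum is classical, and underlies Karp's reduction from partition to maximum cut [8]. Mittal and Schulz [9] already showed that non-negative supermodular minimization is inapproximable, so we claim no novelty for hardness with constant $f$.
- **The quadratic:** Adding a strictly submodular function to absorb an arbitrary one is the idea of Lemma 3.1 of [5]. Quadratics are used for this purpose in [1] and in Example 3.2 of [10]. We need one special case, which we verify directly.
- **The single changed set:** Comparing a symmetric oracle with one altered at a single set is a standard method for matroids; see Jensen and Korte [7], and Hausmann and Korte [4] for the general indistinguishability method.

Section 2 computes the gains of the quadratic, and Section 3 proves the two theorems. The only external result used is the NP-completeness of subset sum.

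## 2 A Submodular Quadratic

Given weights $m(j)\ge0$ and a number $t$, let $m(X)=\sum_{j\in X}m(j)$. Expanding the square shows that

$$g(X)\triangleq-\big(t-m(X)\big)^2\quad\text{has gains}\quad g(j|X)=m(j)\big(2t-2m(X)-m(j)\big).\qquad(2)$$

These gains do not increase as $X$ grows, so $g$ is submodular.

## 3 Theoretical results

### 3.1 Computational hardness

The *subset sum* problem gives non-negative integers $m(1),\dots,m(n),t$ in binary, and asks whether $m(X)=t$ for some $X\subseteq V$. It is NP-complete [3, 8].

**Theorem 3.1.** *Let $\alpha(n)>0$ be computable in time polynomial in $n$. If a polynomial time algorithm returns, on every instance $(f,g)$, a set $X'$ with $v(X')\le\alpha(n)\,\mathrm{OPT}$, then $P=NP$.*

*Proof.* Given a subset sum input, compute an integer $K>\alpha(n)$. Let $f$ be the constant $1/K$ and take $g$ from (2), so that

$$v(X)=\frac1K+\big(t-m(X)\big)^2>0.$$

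If some set has weight $t$, then $\mathrm{OPT}=1/K$, and the algorithm returns $X'$ with $v(X')<1$. Since $t-m(X')$ is an integer, it must be zero. Testing whether $m(X')=t$ therefore decides subset sum in polynomial time. □

The theorem also holds for monotone $f$ and $g$, as in Corollary 5.3 of [6]. Adding the modular function $2m(V)m(X)$ to both leaves $v$ unchanged and, by (2), makes all gains non-negative.

The way instance size is measured does not matter. Padding $V$ with elements of weight zero makes $f$ and $g$ computable in time polynomial in $|V|$ alone. If $\alpha$ is instead applied to the length $N$ of programs for $f$ and $g$, fix $N$ to be a large constant multiple of the length of the subset sum input. Then let the program for $f$ compute $K>\alpha(N)$, and pad the programs to total length $N$.

### 3.2 Information theoretic hardness

A query at $X$ now reveals both $f(X)$ and $g(X)$. The algorithm may be adaptive and randomized, may use unlimited computation, and may return a set it has not queried. It *succeeds* if its output $X'$ satisfies $v(X')\le\mathrm{OPT}/\epsilon$.

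**Theorem 3.2.** *Let $0<\epsilon<1$, possibly depending on $n$. An algorithm that succeeds with probability one on every instance must query all $2^n$ sets on some instance. This holds even if $f$ and $g$ are required to be monotone.*

Since $2^n>e^{\epsilon^2n/8}$ for all $n\ge1$, this contains Theorem 5.2 of [5].

*Proof.* Take $g(X)=-(n-|X|)^2$, whose gains are $2(n-|X|)-1$ by (2). For any $v:2^V\to(0,1]$, put $f=g+v$. The gains of $v$ lie in $[-1,1]$, so for $X\subsetneq Y\subseteq V\setminus j$,

$$f(j|X)\;\ge\;2(n-|X|)-2\;\ge\;2(n-|Y|)\;\ge\;f(j|Y).\qquad(3)$$

Thus $(f,g)$ is an instance. Both functions are monotone, because the gains of $g$ are at least $1$.

Let $\delta=\epsilon/2$. Consider the constant objective $v\equiv\delta$ and, for each $C\subseteq V$, the two objectives obtained by changing its value at $C$ alone:

- If $v(C)$ is lowered to $\delta^2$, the output must be $C$, since $\delta>\delta^2/\epsilon$.
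- If $v(C)$ is raised to $1$, the output must not be $C$, since $1>\delta/\epsilon$.

There are finitely many of these instances, so we can fix random bits with which the algorithm succeeds on all of them. Suppose its run on $v\equiv\delta$ leaves some set $C$ unqueried. Neither change at $C$ affects an answer it receives, so it returns the same set on both changed instances. That set must both equal $C$ and differ from $C$, a contradiction. □

The bound is exact, because $2^n$ queries determine $v$. The same instances also handle algorithms that are allowed to fail.

**Corollary 3.3.** *An algorithm making at most $q$ queries succeeds with probability at most $(q+1)/2^n$ on some instance with monotone $f$ and $g$.*

*Proof.* Fix the random bits and run the algorithm on $v\equiv\delta$. With these bits, it can succeed on the instance lowered at $C$ only if this run queries or returns $C$. At most $q+1$ sets qualify. Averaging over the bits, the success probabilities on the $2^n$ lowered instances sum to at most $q+1$. □

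## 4 Discussion

Both forms of the inapproximability result follow from the gain formula (2). The original NP-hardness proof was already short, and the saving there is the decomposition step: a constant and one square serve as $f$ and $g$.

The saving is larger for the query bound. Inequality (3) replaces the two decomposition lemmas and the separate reduction to monotone functions in [6]. One unqueried set replaces the random bisection, the Chernoff bound and the union bound. The resulting bound does not depend on $\epsilon$, so in the value oracle model any multiplicative guarantee costs as many queries as exhaustive search.

## References

[1] M. El Halabi and S. Jegelka. Optimal approximation for unconstrained non-submodular minimization. In *ICML*, 2020. arXiv:1905.12145.

[2] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

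[3] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problem SP13.

[4] D. Hausmann and B. Korte. Lower bounds on the worst-case complexity of some oracle algorithms. *Discrete Mathematics*, 24:261–276, 1978.

[5] R. Iyer and J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*, 2012. arXiv:1408.2051.

[6] R. Iyer and J. Bilmes. Extended version of [5], 2013. arXiv:1207.0560.

[7] P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing*, 11(1):184–190, 1982.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[9] S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming*, 141:103–120, 2013.

[10] G. Orfanides, T. Hoheisel, and M. El Halabi. Discrete and continuous difference of submodular minimization. In *ICML*, 2025. arXiv:2506.07952.
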